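# Bandit Data-Driven Optimization with One Number per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit data-driven optimization, an organization treats $n$ individuals per round and is told one total cost, part of which comes from an unmodeled function $q$ of the interventions. The existing analysis assumes that $q$ is linear and that the cost is reported separately for each individual. We remove both assumptions. For $\alpha$-Hölder $q$ on the $d$-dimensional ball, with $0<\alpha\le2$, we determine the minimax regret due to $q$ up to logarithmic factors, for every batch size, horizon and noise level. Aggregation changes the exponent. With Lipschitz $q$, unit noise per individual and $N$ individuals in total, the classical rate $N^{(d+1)/(d+2)}$ becomes $N^{(d+2)/(d+3)}$ for $d\ge2$ and $N^{5/7}$ for $d=1$, over a polynomial range of batch sizes. The upper bounds are attained by TEAM, a polynomial-time algorithm that amplifies the signal by giving similar individuals the same intervention.

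## 1 Introduction

A non-profit organization can often record what happened to each person it served. Side effects are harder to attribute. They tend to appear in one figure, such as a weekly measure of volunteer engagement.

Shi, Wu, Ghani and Fang (2022) model this situation as bandit data-driven optimization. Their Procedure 1 reveals every individual's label and a single cost for the batch, which includes an unknown function $q$ of each intervention. Their algorithm PROOF and its analysis, however, take $q$ to be linear and read a separate cost for each individual. We ask what can be achieved from the single number.

The difficulty is a conflict between personalization and measurement. If everyone receives the same intervention, the total is a precise measurement of one value of $q$, but most people are treated poorly. If everyone receives a tailored intervention, each value of $q$ barely affects the total. The learner must decide how much personalization to give up.

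We resolve this tradeoff with matching upper and lower bounds. Both rest on one geometric fact: in the worst case, placing a fraction $p$ of a large batch on a common intervention costs about $p^{1+2/d}$ per capita. The information gained is proportional to $p^2$. Many small teams are therefore best when $d=1$, and one large team is best when $d>2$. The two designs tie at $d=2$.

## 2 Related Work

The closest work is Shi et al. (2022), who state a regret bound of $\tilde O(n\sqrt{dmT})$ for linear $q$, $m$ features and individual costs. Our case $n=1$ contains the continuum-armed bandit, whose rate is $T^{(d+\alpha)/(d+2\alpha)}$ (Kleinberg, 2004; Bubeck et al., 2011; Liu et al., 2021).

Observing only a sum is standard in combinatorial bandits. We borrow from Audibert et al. (2014) and Cohen et al. (2017) the idea of embedding many bandit problems in one sum. In our setting an individual can be moved from one embedded problem to another at a price, and this changes the answer.

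Two papers consider aggregates of a nonparametric function. Zhang et al. (2022) bound a simple regret when a Gaussian process is observed through averages over cells. Croissant (2026) gives optimistic regret bounds when the learner observes the integral of an unknown cost against a transport plan. In neither model is the learner weighing personalization against the strength of the signal.

Known methods give two upper bounds for our problem. One discretizes the interventions and runs a linear bandit algorithm (Dani et al., 2008; Abbasi-Yadkori et al., 2011). The other tests each grid point on the whole batch and then commits. Table 1 compares them with our result. To our knowledge, no lower bound beyond the classical rate was known.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| Individuals served and reported one at a time | $N^{2/3}$ | $N^{(d+1)/(d+2)}$ |
| Linear bandit on a grid (leading term) | $N^{3/4}$ | $N^{(2d+1)/(2d+2)}$ |
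| Explore, then commit | $N^{3/4}$ | $N^{(d+2)/(d+3)}$ |
| **This paper, upper and lower bounds** | $N^{5/7}$ | $N^{(d+2)/(d+3)}$ |

*Table 1: Regret for Lipschitz $q$ in the regime of Corollary 2(ii), ignoring logarithms.*

Our algorithm keeps separate data for each accuracy level, following Auer (2002) and Chu et al. (2011). Lemma 4 is a functional version of the width-based cap covering of Arya et al. (2017), which builds on Dudley (1974). We prove it directly, using the parametrization of Minty (1962) and an exponential family like that of Bubeck and Eldan (2015).

## 3 Bandit Data-Driven Optimization with Aggregate Cost

Let $W$ be the Euclidean unit ball in $\mathbb R^d$. Features are drawn i.i.d. from an unknown distribution $D_x$ on the unit ball of $\mathbb R^m$, where $m\ge d$. Labels are $c=Fx+\xi$, where $F$ is unknown, $\|F\|_{\rm op}\le1$ and $\xi\sim\mathcal N(0,I_d)$.

The unknown cost $q$ lies in a class $\mathcal Q_\alpha$ of functions $W\to[-1,1]$.

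- For $0<\alpha\le1$, we require $|q(w)-q(w')|\le|w-w'|^\alpha$.
- For $1<\alpha\le2$, we require $|\nabla q|\le1$ and $|\nabla q(w)-\nabla q(w')|\le|w-w'|^{\alpha-1}$.

> **Procedure 1.** For $t=1,\dots,T$:
> 1. See features $x_1^t,\dots,x_n^t$ and choose $w_1^t,\dots,w_n^t\in W$.
> 2. See the labels $c_1^t,\dots,c_n^t$.
> 3. See $u_t=\sum_i(c_i^t)^\top w_i^t+\sum_iq(w_i^t)+\eta_t$, where $\eta_t\sim\mathcal N(0,\sigma^2)$.

All noises are independent, and the learner knows $\alpha$, $T$ and $\sigma>0$. Put $\tau=\sigma/n$. After subtracting the known cost, the learner has
$$y_t=\frac1n\sum_iq(w_i^t)+\tau z_t,\qquad z_t\sim\mathcal N(0,1).$$
The gap and the regret are
$$\Delta(c,w)=c^\top w+q(w)-\min_{v\in W}\{c^\top v+q(v)\},\qquad R_T=\mathbb E\sum_{t,i}\Delta(Fx_i^t,w_i^t).$$
Let $R_T^*$ be the minimax regret over $(D_x,F,q)$. We omit the initial feature and label dataset, since our upper bound does not need it and our lower bound holds with $F$ and $D_x$ known.

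The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $d,m,\alpha$. We write $\Lambda=\log(3+nT+1/\sigma)$, and $\tilde\Theta$ also hides powers of $\Lambda$.

## 4 Algorithms and Regret Analysis

Put $\kappa=d/\alpha$. For $0<\varepsilon\le1$, define
$$\Phi(\varepsilon)=\begin{cases}\tau^2\varepsilon^{-3/2},&d=1,\\(\tau/\varepsilon)^2+(\tau/\varepsilon)^{1+2/d},&d\ge2,\end{cases}\qquad H(\varepsilon)=\varepsilon^{-\kappa}\Big(\varepsilon+\min\Big\{\frac{n\tau^2}{\varepsilon},\Phi(\varepsilon)\Big\}\Big).$$
At accuracy $\varepsilon$ there are about $\varepsilon^{-\kappa}$ values of $q$ to learn. Each takes at least one round, which costs $\varepsilon$ per capita. Overcoming the noise costs a further $n\tau^2/\varepsilon$ without teams, or $\Phi(\varepsilon)$ with teams. Let
$$\Psi=\sup_{0<\varepsilon\le1}\min\{\varepsilon T,H(\varepsilon)\}\ \ge1.$$

**Theorem 1.** *For all $n,T\ge1$, $\sigma>0$ and $0<\alpha\le2$,*
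$$n\Psi\Lambda^{-2}\ \lesssim\ R_T^*\ \lesssim\ n\Psi\Lambda^5+\sqrt{nT}.$$
*The last term can be dropped if $F$ is known or if $\sigma\ge1$.*

Equating $\varepsilon T$ with each power of $\varepsilon$ in $H$ gives the closed form
$$\Psi\asymp\min\Big\{T,\ 1+T^{1-1/\kappa}+T\min\big\{(n\tau^2/T)^{\frac1{\kappa+2}},\,E\big\}\Big\},\tag{1}$$
where
$$E=\begin{cases}(\tau^2/T)^{\frac1{\kappa+5/2}},&d=1,\\(\tau^2/T)^{\frac1{\kappa+3}}+(\tau^{1+2/d}/T)^{\frac1{\kappa+2+2/d}},&d\ge2.\end{cases}$$

To isolate the effect of aggregation, let every individual contribute independent unit noise, so that $\sigma^2=n$.

**Corollary 2.** *Let $\sigma^2=n$, $N=nT$, $\gamma=\min\{d/2,1\}$ and $\varepsilon_*=N^{-1/(\kappa+2+\gamma)}$.*

*(i) If $n\le\varepsilon_*^{-\gamma}$, then $R_T^*=\tilde\Theta\big(nT^{1-1/(\kappa+2)}\big)$.*

*(ii) If $\varepsilon_*^{-\gamma}\le n\le\varepsilon_*^{-2}$, then $R_T^*=\tilde\Theta\big(N^{1-1/(\kappa+2+\gamma)}\big)$.*

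In regime (i), a whole batch teaches no more than one individual would. In regime (ii), with Lipschitz $q$, aggregation costs exactly one extra dimension when $d\ge2$ and half a dimension when $d=1$. All proofs are in Appendix A.

### 4.1 Who Can Share an Intervention

We first discretize $W$. Identify $w$ with the point $(w,\sqrt{1-|w|^2})$ of the unit sphere, and let $\operatorname{dist}$ be the spherical distance.

**Lemma 3.** *If $|c|\le1$, $\varepsilon\le1$ and $\operatorname{dist}(w,w')\le(\varepsilon/4)^{1/\alpha}$, then $\Delta(c,w')\le2\Delta(c,w)+\varepsilon$.*

The next lemma groups labels that have nearly the same good interventions. The number of groups does not depend on the smoothness of $q$.

**Lemma 4.** *There is $C_0=C_0(d)\ge1$ with the following property. For every continuous $q$ and $\delta\in(0,1]$, the unit ball of labels can be partitioned into $O(\delta^{-d/2})$ pools such that, for $c,c'$ in the same pool,*
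$$\Delta(c',w)\le C_0\big(\Delta(c,w)+\delta\big)\qquad\text{for all }w\in W.$$

The pools depend on $q$, so the learner does not know them. We use them only to analyze a greedy grouping rule.

### 4.2 TEAM: Team Experiments under Aggregate Measurement

Let $\varepsilon_j=2^{-j}$. Let $J$ be the largest integer in $[0,\log_2T]$ such that $H(\varepsilon_j)\le\varepsilon_jT$ for all $1\le j\le J$. Then
$$\varepsilon_JT\le2\Psi,\qquad H(\varepsilon_j)\le\Psi,\qquad\varepsilon_j^{-\kappa}\le T\qquad(1\le j\le J).\tag{2}$$

Let $A_j$ be a net of $(W,\operatorname{dist})$ with radius $\frac12(\varepsilon_j/4)^{1/\alpha}$ and size $K_j\lesssim\varepsilon_j^{-\kappa}$. Let $\pi_j$ round a point first to $A_J$ and then to $A_j$. Lemma 3 applies to $w$ and $\pi_jw$, in either order, with $\varepsilon=\varepsilon_j$.

A round recorded at level $j$ uses only interventions in $A_j$. Its histogram is $\nu_t=\frac1n\sum_i\mathbf 1_{w_i^t}\in\mathbb R^{A_j}$. Summing over the rounds recorded so far at level $j$, define
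$$V_j=\frac{\tau^2}{K_j}I+\sum_s\nu_s\nu_s^\top,\qquad\hat q_j=V_j^{-1}\sum_sy_s\nu_s,\qquad\|v\|_j^2=v^\top V_j^{-1}v.$$
Set $\beta=\tau\big(1+\sqrt{2\log(2T^3\max_jK_j^2)}\big)$, so that $\beta^2\lesssim\tau^2\Lambda$.

For each individual, the algorithm keeps a candidate set $S_i$, an error level $e_i$ and an upper bound $U_i$ on the gap.

> **Algorithm 2: one round of TEAM.**
> 1. Predict labels $\hat c_1,\dots,\hat c_n$ in the unit ball. Set $S_i=W$, $e_i=1$ and $U_i\equiv4$.
> 2. For $j=1,\dots,J$:
>    - For each $i$, choose $a_i,a_i'\in\pi_j(S_i)$ to maximize $\omega_i=\beta\|\mathbf 1_{a_i}-\mathbf 1_{a_i'}\|_j$.
>    - If $\frac1n\sum_i\omega_i>\varepsilon_j$, run the experiment below, record it at level $j$ only, and end the round.
>    - Otherwise set $e_i=\omega_i+\varepsilon_j$. For $w\in S_i$, set
> $$\hat\Delta_i(w)=\max_{a\in\pi_j(S_i)}\big\{\hat c_i^\top(\pi_jw-a)+\hat q_j(\pi_jw)-\hat q_j(a)\big\},\qquad U_i(w)=2\hat\Delta_i(w)+3e_i.$$
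> Then delete from $S_i$ every $w$ with $\hat\Delta_i(w)>4e_i$.
> 3. If no experiment was run, play any $w_i\in S_i$ and record nothing at any level.

**The experiment at level $j$.** Write $\varepsilon=\varepsilon_j$ and use the first design that applies.

| Design | Condition | $M$ | Active teams |
|---|---|---|---|
| I | $n\tau^2/\varepsilon\le\Phi(\varepsilon)$ | $n$ | all |
| II | $d=1$ | $\lceil\varepsilon^{-1/2}\rceil$ | all |
| III | $d\ge2$ | $\lceil\varepsilon/\tau\rceil$ | one |

Put $\delta=M^{-2/d}$. Individual $l$ *may follow* $i$ if
$$\max\{U_l(a_i),U_l(a_i')\}\le600C_0(e_l+\delta).$$
While unassigned individuals remain, make the one with the largest $\omega_i$ a leader. Add unassigned individuals who may follow this leader until the team has $\lceil n/M\rceil$ members or no such individual remains.

Let $p_i$ be the fraction of the batch in the team led by $i$. In design III, the active team is the one that maximizes $p_i\omega_i$. Each member $l$ of an inactive team receives $a_l$. All members of an active team receive the same intervention, either $a_i$ or $a_i'$.

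The histogram then has the form $\nu=\nu_0+\sum_{i\text{ active}}\pm\frac{p_i}2(\mathbf 1_{a_i}-\mathbf 1_{a_i'})$. Choose the signs one at a time so that each cross term with the running sum is nonnegative. This ensures
$$\beta^2\|\nu\|_j^2\ge\tfrac14\sum_{i\text{ active}}(p_i\omega_i)^2.\tag{3}$$

All sets and functions above depend on $w$ only through $\pi_Jw$, and $K_J\lesssim T$. TEAM therefore runs in time polynomial in $n$ and $T$.

Write $\Delta_i=\Delta(\hat c_i,\cdot)$, and call step 3 level $J+1$. The first lemma shows that the algorithm's bounds are valid.

**Lemma 5.** *Suppose the predictions depend only on features and labels. With probability at least $1-1/T$, whenever a round arrives at a level $j\le J+1$:*

1. *$S_i$ contains a zero of $\Delta_i$, and $\Delta_i\le U_i$ on $W$;*
2. *$U_i\le11e_i$ on $S_i$, and $U_i\le11\Delta_i$ outside $S_i$;*
3. *$e_i\ge2\varepsilon_j$ and $\frac1n\sum_ie_i\le4\varepsilon_j$.*

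The key lemma bounds the cost of an experiment by the information it provides.

**Lemma 6.** *On the event of Lemma 5, every experiment at level $j$ satisfies*
$$\frac1n\sum_i\Delta_i(w_i)\lesssim\Lambda^3\,\varepsilon_j^{\kappa}H(\varepsilon_j)\min\{1,\|\nu\|_j^2\}.$$

Like PROOF, TEAM can be combined with any predictive model.

**Theorem 7.** *For any predictor with values in the unit ball that uses only features and labels, TEAM has regret*
$$R_T\lesssim n\Psi\Lambda^5+\sum_{t,i}\mathbb E|\hat c_i^t-Fx_i^t|.$$

### 4.3 When Teams Are Expensive

We now construct instances on which no algorithm does better. Fix $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/4$ denotes a sufficiently small constant in this subsection and its proofs.

Let $\phi$ be smooth and supported in the open unit ball, with $0\le\phi\le1=\phi(0)$. Put $h=C_1\varepsilon^{1/\alpha}$ and $\phi_a(w)=\phi((w-a)/h)$. By scaling, a large enough constant $C_1\ge1$ ensures that $\sum_a\theta_a\phi_a\in\frac12\mathcal Q_\alpha$ whenever the balls $B(a,h)$ are disjoint and all $|\theta_a|\le2\varepsilon$.

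Set $r=10C_1\sqrt\varepsilon\le1/2$ and $\lambda=\varepsilon/(4r^2)=1/(400C_1^2)$. The *types* are the points of $Z=4r\mathbb Z^d\cap B(0,1/2)$. The *well* of type $v$ is $B(v,r)$.

Since $\alpha\le2$, we have $r\ge10h$. Each well therefore holds $G\ge4$ disjoint balls $B(a,h)$, called *sites*, with $G\asymp(r/h)^d$. There are $K=G|Z|\asymp\varepsilon^{-\kappa}$ sites in total.

Each individual has a uniformly random type $v$ and feature $(-2\lambda v,0)$, and $F=[I_d\ 0]$. Let
$$q(w)=\lambda|w|^2+\sum_a\theta_a\phi_a(w).$$
Up to a constant, type $v$ pays $\lambda|w-v|^2+\sum_a\theta_a\phi_a(w)$.

We draw $\theta$ at random. Independently, each well is empty with probability $1/2$ and otherwise has one uniformly chosen *marked* site. If $\mathcal S$ is the set of marked sites, then
$$\theta_a=-\varepsilon\mathbf 1\{a\in\mathcal S\}+\zeta_a,\qquad\zeta_a\overset{\text{iid}}\sim\mathcal N(0,\varepsilon^2/L),\qquad L=32\log(16K/\varepsilon).$$
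The Gaussian background prevents the learner from decoding many wells from one very precise measurement.

For any algorithm, let $v_i^t$ denote the types and define
$$\nu_t(a)=\frac1n\sum_i\phi_a(w_i^t),\qquad I_t=\min\Big\{1,\frac{\varepsilon^2|\nu_t|^2}{\tau^2}\Big\},\qquad D_t=\frac1n\sum_i|w_i^t-v_i^t|^2.$$
The next lemma is the converse of Lemma 6: information requires moving individuals away from their types.

**Lemma 8.** *If $1/T\le\varepsilon\le\varepsilon_0$, then $\mathbb EI_t\lesssim\Lambda K\,(\mathbb ED_t+\varepsilon)/H(\varepsilon)$.*

Let $P_{\mathcal S}$ be the law of the transcript of the first $T'\le T$ rounds, including the algorithm's random seed, with $\zeta$ integrated out.

**Lemma 9.** *For every $\mathcal S$,*
$$\sum_{a\text{ in an empty well}}\mathrm{KL}(P_{\mathcal S}\,\|\,P_{\mathcal S\cup\{a\}})\le\frac L2\,\mathbb E_{\mathcal S}\sum_{t\le T'}I_t.$$

**Theorem 10.** *Every algorithm has worst-case regret $\gtrsim n\Psi\Lambda^{-2}$, even if it knows $F$ and $D_x$.*

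## 5 Conclusion

We determined the minimax regret of bandit data-driven optimization with aggregate cost, up to logarithmic factors. The rate is set by the price of giving different people the same intervention, and the best experiment changes form at dimension two. Our results are theoretical, and their constants grow quickly with $d$. Smoothness above two and interventions that change the label distribution remain open.

## Appendix A: Omitted Proofs

### Proof of Lemma 3

Let $s=\operatorname{dist}(w,w')\le1$. Reflect the lift of $w'$ through the lift of $w$ along their great circle, and project the result to a point $w''\in W$. Then
$$|w'-w|\le s,\qquad|w''-w|\le s,\qquad|w'+w''-2w|=2(1-\cos s)|w|\le s^2.$$
Use the Hölder condition if $\alpha\le1$, and a first-order expansion at $w$ if $\alpha>1$. In both cases
$$\Delta(c,w')+\Delta(c,w'')-2\Delta(c,w)\le2s^2+2s^\alpha\le\varepsilon.$$
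The claim follows because $\Delta(c,w'')\ge0$. ∎

### Proof of Lemma 4

Let $\psi$ be the largest convex minorant of $q$ on $W$, and let $w_c$ be a zero of $\Delta(c,\cdot)$. Define $g_c$ by
$$\Delta(c,w)=\delta g_c(w)+(q-\psi)(w).\tag{4}$$
Then $g_c$ is convex. It is nonnegative because $\psi$ dominates every affine minorant of $q$, and $g_c(w_c)=0$.

Let $P_c$ have density proportional to $e^{-g_c}$ on $W$, and let $\bar w_c$ be its mean. The function $\ell=\log(dP_c/dP_{c'})$ is affine, with gradient $(c'-c)/\delta$. The inequality $4x^\top y\le|x+y|^2$ gives
$$\mathrm{KL}(P_c\|P_{c'})+\mathrm{KL}(P_{c'}\|P_c)=\frac{(c'-c)^\top(\bar w_c-\bar w_{c'})}{\delta}\le\frac{|(\bar w_c-c)-(\bar w_{c'}-c')|^2}{4\delta}.$$
Partition $B(0,2)$ into $O(\delta^{-d/2})$ sets of diameter at most $2\sqrt\delta$. Pool labels according to the set that contains $\bar w_c-c$. Within a pool both divergences are at most 1, so
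$$\mathbb E_{P_c}|\ell|\le\mathbb E_{P_c}\ell+2\,\mathbb E_{P_c}e^{-\ell}\le3.$$

Suppose $g_c(v)\le1$. Draw $w\sim P_c$ and put $u=(w+v)/2$. Convexity gives $g_c(u)\le g_c(w)+1/2$, so the law of $u$ is at most $2^{d+1}P_c$. Since $\ell(v)=2\ell(u)-\ell(w)$, taking expectations yields
$$|\ell(v)|\le B:=3(2^{d+2}+1).$$
By symmetry, this bound also holds when $g_{c'}(v)\le1$.

For any $w$, the point $w_c+(w-w_c)/(1+g_c(w))$ has $g_c\le1$. Hence $|\ell(w)|\le B+2B(1+g_c(w))$. The function $g_{c'}-g_c-\ell$ is constant, and its value at $w_{c'}$ is at most $B$. Therefore $g_{c'}\le4B(g_c+1)$. Equation (4) and $q\ge\psi$ give the lemma with $C_0=4B$. ∎

### Proof of Lemma 5

Give each level its own i.i.d. noise sequence, and let each experiment use the next entry at its level. This does not change the law of the process.

Fix $j$. Condition on all features, all labels and the noise sequences of the levels below $j$. The decision to experiment at level $j$ and the histogram played depend on the lower levels and on $V_j$, but not on $\hat q_j$. By induction on time, the whole design at level $j$ is fixed by the conditioning.

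Thus, at any given round and for any fixed $v$, the error $v^\top(\hat q_j-q|_{A_j})$ is Gaussian with variance at most $\tau^2\|v\|_j^2$. Its mean has absolute value
$$\frac{\tau^2}{K_j}\big|v^\top V_j^{-1}q|_{A_j}\big|\le\tau\|v\|_j,$$
because $V_j\succeq(\tau^2/K_j)I$ and $|q|\le1$. Take a union bound over rounds, levels and pairs of net points. With probability at least $1-1/T$, every difference $q(a)-q(a')$ is estimated within $\beta\|\mathbf 1_a-\mathbf 1_{a'}\|_j$.

On this event we induct on $j$. The claims hold at $j=1$ because gaps are at most 4.

Suppose a round passes level $j$. By Lemma 3, $\pi_j(S_i)$ contains a point with gap at most $\varepsilon_j$. With the updated $e_i$, it follows that $|\hat\Delta_i(w)-\Delta_i(\pi_jw)|\le e_i$ on the old set $S_i$. Applying Lemma 3 in both directions gives
$$\hat\Delta_i(w)\le2\Delta_i(w)+2e_i,\qquad\Delta_i(w)\le U_i(w)\le4\Delta_i(w)+7e_i.$$
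So a zero of $\Delta_i$ survives, and survivors have $U_i\le11e_i$. A newly deleted point has $e_i<\Delta_i(w)$, and hence $U_i(w)\le11\Delta_i(w)$. Points deleted earlier keep their bounds. Claim 3 follows from $e_i=\omega_i+\varepsilon_j$ and $\frac1n\sum_i\omega_i\le\varepsilon_j$. ∎

### Proof of Lemma 6

Write $\varepsilon=\varepsilon_j$. By Lemmas 3 and 5, both $\Delta_i(a_i)$ and $\Delta_i(a_i')$ are at most $23e_i$.

*Number of teams.* Classify individuals by the pool of $\hat c_i$ at scale $\delta$ and by $\lfloor\log_2e_i\rfloor$. Since $2\varepsilon\le e_i\le4n\varepsilon$, there are $O(M\Lambda)$ classes. If $l$ and $i$ share a class, then
$$U_l(a_i)\le11\big(\Delta_l(a_i)+e_l\big)\le11\big(C_0(46e_l+\delta)+e_l\big)\le600C_0(e_l+\delta),$$
and the same holds for $a_i'$. So $l$ may follow $i$.

At most $M$ teams are full, and every other team exhausts its leader's class. The number of teams is therefore $k\lesssim M\Lambda$.

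*Information.* Each leader has the largest width in its team, so $\sum_{\text{leaders}}p_i\omega_i>\varepsilon$. By (3) and Cauchy–Schwarz, $\|\nu\|_j^2\ge\varepsilon^2/(4\beta^2k)$ in designs I and II. In design III the active team has $p_i\omega_i\ge\varepsilon/k$, so $\|\nu\|_j^2\ge\varepsilon^2/(4\beta^2k^2)$.

*Cost.* A follower $l$ in an active team has gap $O(e_l+\delta)$. Every other individual $l$ has gap $O(e_l)$. Design I has no followers, design II has $\delta\le\varepsilon$, and design III has fewer than $n/M$ active followers. The average gap is thus $O(\varepsilon)$ in designs I and II, and $O(\varepsilon+M^{-1-2/d})$ in design III.

Up to a factor $O(\Lambda^3)$, the ratio of the average gap to $\min\{1,\|\nu\|_j^2\}$ in the three designs is at most
$$\varepsilon+\frac{n\tau^2}{\varepsilon},\qquad\varepsilon+\tau^2\varepsilon^{-3/2},\qquad\big(\varepsilon+M^{-1-2/d}\big)\Big(1+\frac{M^2\tau^2}{\varepsilon^2}\Big).$$
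If $\tau\ge\varepsilon$, the last expression has $M=1$ and is $O(\tau^2/\varepsilon^2)$. Otherwise $M\asymp\varepsilon/\tau$, and it is $O(\varepsilon+(\tau/\varepsilon)^{1+2/d})$. By the choice of design, the relevant expression is always $O(\varepsilon^\kappa H(\varepsilon))$. ∎

### Proof of Theorem 7

Recording an experiment multiplies $\det V_j$ by $1+\|\nu_t\|_j^2$, and $|\nu_t|\le1$. Bounding the determinant by the trace gives the usual elliptical potential inequality
$$\sum_{t\text{ at level }j}\min\{1,\|\nu_t\|_j^2\}\le2K_j\log(1+T/\tau^2)\lesssim\varepsilon_j^{-\kappa}\Lambda.$$

First measure gaps using the predicted labels. By Lemma 6 and (2), each level costs $O(n\Psi\Lambda^4)$, and there are $O(\Lambda)$ levels. By Lemma 5, the rounds that reach step 3 cost at most $22n\varepsilon_JT\le44n\Psi$. The failure event adds at most $4n$ in expectation.

Finally, $\Delta(c,w)\le\Delta(\hat c,w)+2|c-\hat c|$ for all $c,\hat c,w$. ∎

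### Proof of Lemma 8

For $R\ge2r$, a random type lies within distance $R$ of a given $v\in Z$ with probability at most $C_2R^d/2$, for a constant $C_2$. Let $X\ge0$ be the smallest number such that
$$\#\{i:|v_i^t-v|\le R\}\le C_2nR^d+X\qquad\text{for all }v\in Z,\ R\ge2r.$$
A binomial variable $Y$ satisfies $\mathbb P(Y\ge2\mathbb EY+x)\le e^{-x}$. At most $|Z|^2$ distinct sets of types occur above, so $\mathbb EX\le1+2\log|Z|\lesssim\Lambda$.

Let $p_v$ be the fraction of the batch whose intervention lies in well $v$. Then $|\nu_t|^2\le\sum_vp_v^2$. Call a well *heavy* if $p_v>4X/n$. The other wells contribute at most $4X/n$ to this sum.

For a heavy well, define $R$ by $C_2R^d=p_v/4$.

- If $R\ge2r$, at least half of the individuals placed in the well have types farther than $R$ from $v$. Each of them moved at least $R/2$, so they contribute $\gtrsim p_v^{1+2/d}$ to $D_t$.
- If $R<2r$, then $p_v^{1+2/d}\lesssim\varepsilon p_v$.

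With $x=D_t+\varepsilon\in[\varepsilon,4]$, we obtain $\sum_{\rm heavy}p_v^{1+2/d}\lesssim x$. Apply Cauchy–Schwarz when $d=1$, and monotonicity of $\ell_p$ norms when $d\ge2$. This gives
$$\sum_{\rm heavy}p_v^2\lesssim x^\chi,\qquad\chi=\begin{cases}1/2,&d=1,\\2d/(d+2),&d\ge2.\end{cases}$$
Consequently
$$I_t\lesssim(1+X)\frac{\varepsilon}{\varepsilon+n\tau^2/\varepsilon}+\min\Big\{1,\frac{\varepsilon^2x^\chi}{\tau^2}\Big\}.$$

The last term is at most $1\le x/\varepsilon$. We claim it is also $O(x/\Phi(\varepsilon))$.

- For $d=1$, this follows from $x^{1/2}\le x\varepsilon^{-1/2}$.
- For $d\ge2$, we have $\chi\ge1$ and $x\le4$, so the term is $O(x\varepsilon^2/\tau^2)$. The inequality $\min\{1,y\}\le y^{1/\chi}$ also bounds it by $x(\varepsilon/\tau)^{1+2/d}$.

The last term is therefore $O(x/(\varepsilon+\Phi(\varepsilon)))$. Taking expectations and using $K\asymp\varepsilon^{-\kappa}$ proves the lemma. ∎

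### Proof of Lemma 9

After subtracting the quadratic part of $q$, the observation is $\nu_t^\top\theta+\tau z_t$. Let $\Xi$ be the matrix with rows $\nu_t^\top$, and let
$$\tau^2I+\frac{\varepsilon^2}{L}\Xi\Xi^\top=\Gamma\Gamma^\top$$
be the Cholesky factorization.

The algorithm's choices cancel from Bayes' formula for $\zeta$. Given the past and $\nu_t$, the next observation therefore has the same Gaussian law as under a fixed design. Its standard deviation is $\Gamma_{tt}$ for every $\mathcal S$. Marking $a$ shifts its mean by $-\varepsilon\Gamma_{tt}(\Gamma^{-1}\Xi\mathbf 1_a)_t$. The chain rule gives
$$\mathrm{KL}(P_{\mathcal S}\|P_{\mathcal S\cup\{a\}})=\frac{\varepsilon^2}2\,\mathbb E_{\mathcal S}|\Gamma^{-1}\Xi\mathbf 1_a|^2.$$

The sum of the right side over all sites is $\frac12\mathbb E_{\mathcal S}\operatorname{tr}f(\Xi\Xi^\top)$, where $f(s)=\varepsilon^2s/(\tau^2+\varepsilon^2s/L)$. Since $f$ is concave, Jensen's inequality applied to each diagonal entry yields
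$$\operatorname{tr}f(\Xi\Xi^\top)\le\sum_tf(|\nu_t|^2)\le L\sum_tI_t.\qquad∎$$

### Proof of Theorem 10

Let $n\rho$ be the algorithm's worst-case regret. With zero features and $q(w)=\pm w_1/2$, the two gaps of any intervention sum to 1. The first round therefore gives $\rho\ge1/2$.

It remains to show that $\rho\gtrsim\min\{\varepsilon T,H(\varepsilon)\Lambda^{-2}\}$ for $1/T\le\varepsilon\le\varepsilon_0$. Indeed, smaller $\varepsilon$ are covered by $\rho\ge1/2$, and replacing a larger $\varepsilon$ by $\varepsilon_0$ loses only a constant factor.

*The valid instances.* The event $\mathcal E=\{\max_a|\zeta_a|\le\varepsilon/4\}$ has probability at least $1-\varepsilon/8$. On this event $q\in\mathcal Q_\alpha$, and the gap of $w$ for type $v$ is at least $\lambda|w-v|^2-2\varepsilon$. Since $D_t\le3$ always, for every $T'\le T$ we have
$$\mathbb E\sum_{t\le T'}D_t\lesssim\rho+\varepsilon T'.\tag{5}$$

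Call an individual a *miss* if the well of its type has a marked site and its intervention lies outside that site. On $\mathcal E$, the center of the marked site costs at most $\varepsilon/4-\varepsilon+\varepsilon/4=-\varepsilon/2$. A point in another well costs at least $9\varepsilon/4-5\varepsilon/4>0$. Every other point outside the marked site costs at least $-\varepsilon/4$. So each miss has gap at least $\varepsilon/4$.

*Counting misses.* For a site $a$ in well $v$, let
$$Y_a=\frac1{nT'}\sum_{t\le T'}\sum_i\mathbb P\big(w_i^t\in B(a,h)\ \big|\ \text{transcript before round }t,\ v_i^t=v\big).$$
This is a function of the transcript that does not depend on $\theta$. It takes values in $[0,1]$, and $\sum_{a\text{ in well }v}Y_a\le1$.

Let $\operatorname{avg}$ denote expectation over the prior on $\mathcal S$ and an independent uniform site $a$, conditioned on the well of $a$ being empty. That condition has probability $1/2$. The expected number of misses in the first $T'$ rounds is
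$$\frac{nT'}2\operatorname{avg}\big(1-\mathbb E_{\mathcal S\cup\{a\}}Y_a\big).$$
We have $\operatorname{avg}\mathbb E_{\mathcal S}Y_a\le1/G\le1/4$. Lemmas 8 and 9, together with (5), give
$$\operatorname{avg}\mathrm{KL}(P_{\mathcal S}\|P_{\mathcal S\cup\{a\}})\le\frac LK\,\mathbb E\sum_{t\le T'}I_t\le C_3\Lambda^2\,\frac{\rho+\varepsilon T'}{H(\varepsilon)}$$
for a constant $C_3$.

*Choosing the horizon.* Put $b=H(\varepsilon)/(16C_3\Lambda^2)$. If $\rho\ge b$, we are done. If $b<\varepsilon$, we are done because $\rho\ge1/2$. Otherwise take $T'=\min\{T,\lfloor b/\varepsilon\rfloor\}\ge1$.

The average divergence is then at most $1/8$. Pinsker's and Jensen's inequalities give $\operatorname{avg}\mathbb E_{\mathcal S\cup\{a\}}Y_a\le1/2$. The expected number of misses is thus at least $nT'/4$, and the complement of $\mathcal E$ accounts for at most $nT'/8$ of them. Hence
$$\rho\ge\varepsilon T'/32\gtrsim\min\{\varepsilon T,b\}.\qquad∎$$

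### Proof of Theorem 1

The lower bound is Theorem 10. If $F$ is known, apply Theorem 7 with $\hat c=Fx$.

Otherwise, fit ridge regression to the $k=n(t-1)$ earlier samples and project its predictions onto the unit ball. Let $\Sigma=I+\sum_{s\le k}x_sx_s^\top$. Given the features, the squared bias at $x$ is at most $x^\top\Sigma^{-1}x$, and the variance is at most $d\,x^\top\Sigma^{-1}x$. Since $|x|\le1$ and the features are exchangeable,
$$\mathbb E\,x^\top\Sigma^{-1}x\le2\,\mathbb E\,x^\top(\Sigma+xx^\top)^{-1}x\le\frac{2m}{k+1}.$$
The prediction errors in Theorem 7 therefore sum to $O(n+\sqrt{nT})$, and $n\le n\Psi$.

Finally, suppose $\sigma\ge1$. If $T\le n$, then $\sqrt{nT}\le n\Psi$. If $T>n$, take $\varepsilon=(nT)^{-1/2}\le1/n$. Since $\kappa\ge1/2$,
$$H(\varepsilon)\ge\min\{n\tau^2/\varepsilon,\ \tau^2/\varepsilon^2\}\ge\frac1{n\varepsilon}=\varepsilon T.$$
Again $n\Psi\ge\sqrt{nT}$. ∎

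### Proof of Corollary 2

Here $\tau^2=1/n$. The first term of $E$ in (1) equals $\varepsilon_*$, and $(n\tau^2/T)^{1/(\kappa+2)}=T^{-1/(\kappa+2)}$. The latter is at most $\varepsilon_*$ exactly when $n\le\varepsilon_*^{-\gamma}$. Since $T^{1-1/(\kappa+2)}$ dominates both $1$ and $T^{1-1/\kappa}$, this proves (i).

In (ii), we have $\tau\ge\varepsilon_*$, so for $d\ge2$ the second term of $E$ is at most $\varepsilon_*$. Also $T\ge\varepsilon_*^{-(\kappa+\gamma)}$ and $\kappa+\gamma\ge1$, so both $1$ and $T^{1-1/\kappa}$ are at most $T\varepsilon_*$. Thus $\Psi\asymp T\varepsilon_*$. ∎
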